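# Exact Support Recovery Thresholds for Greedy Block Coordinate Descent under Total Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy block coordinate descent (GBCD) algorithm for signals with $K\ge2$ nonzero rows, when the measurements and the matrix are both perturbed and the available matrix has unit-norm columns. Given bounds on the restricted isometry constant of order $K+1$, on the spectral norm of the total noise, and on the smallest nonzero row, we determine exactly for which regularization parameters the iterates always settle on the true support. For $K\ge4$, the isometry bound $\delta$ must be below $1/\sqrt K$, and the required ratio of smallest row norm to noise is at most $2/(\sqrt{1-\delta^2}(1-\sqrt K\delta))$. This removes a factor of order $\sqrt K$ from the previous guarantee. For sufficiently large rows and suitable regularization, we also replace $K$ by the largest eigenvalue of the row correlation matrix. The resulting threshold is sharp and equals $4/5$ for orthogonal rows, whatever their number.

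## 1. Introduction

Wei, Yuan, and Ling [1] introduced GBCD to estimate directions of arrival from multiple measurement vectors. The task is to locate the nonzero rows of $X\in\mathbb R^{N\times L}$ from $Y=AX$. Under total perturbations [2, 3], the algorithm receives only

$$\hat Y=AX+V,\qquad \hat A=A+E\in\mathbb R^{m\times N},\tag{1}$$

where

$$\|V\|_F\le\varepsilon\|Y\|_F,\qquad \|E\|_2^{(K)}\le\varepsilon_A\|A\|_2^{(K)}.\tag{2}$$

Here $\|\cdot\|_2^{(K)}$ is the maximal spectral norm of a submatrix with $K$ columns. Thus $\hat Y=\hat AX+W$, with total noise $W=V-EX$. As in [3], the columns of $\hat A$ have unit norm. Let $\Gamma$ be the row support of $X$, let $K=|\Gamma|$, and let $t_0$ be the smallest norm of a nonzero row.

The restricted isometry property (RIP) is measured by the restricted isometry constant (RIC) $\hat\delta_k$. This is the least number such that

$$(1-\hat\delta_k)\|z\|_2^2\le\|\hat Az\|_2^2\le(1+\hat\delta_k)\|z\|_2^2$$

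for all $k$-sparse $z$. Li et al. [2] analyzed GBCD under $\hat\delta_{K+1}<1/(\sqrt K+1)$. With the near orthogonality property of Chang and Wu [4], Li [3, Theorem 5] obtained the conditions

$$\delta<\frac{\sqrt{4K+1}-1}{2K},\qquad t_0>\frac{(\sqrt{1+\delta}+\sqrt K)\,\varepsilon_0}{1-\delta-\sqrt{1-\delta}\sqrt K\delta},\tag{3}$$

where $\delta=\hat\delta_{K+1}$ and $\varepsilon_0$ bounds $\|W\|_F$. To our knowledge, this is the best published RIP guarantee for GBCD in model (1).

More is known for related algorithms. For orthogonal matching pursuit (OMP) with arbitrary column norms, the sharp RIC bound is $1/\sqrt{K+1}$ [5, 6]; see [7] for block OMP under total perturbations. For noiseless orthogonal least squares with unit-norm columns, Kim, Wang, and Shim [8] proved that the sharp bound for $K\ge2$ is $C(K)$, where

$$C(\kappa)=\begin{cases}4/(4+\kappa),&1\le\kappa\le4,\\ 1/\sqrt\kappa,&\kappa\ge4.\end{cases}\tag{4}$$

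These results do not cover GBCD, which shrinks rows, revisits them, and does not project onto the span of the selected columns. The sharp Lasso thresholds of [9] concern estimation error rather than the support.

This paper improves (3) in two ways, for $K\ge2$ and step sizes in $(0,2)$.

First, Theorem 6 gives necessary and sufficient conditions on the RIC bound, the regularization parameter, and $t_0$ for recovery under all noise with $\|W\|_2\le\eta$. The RIC threshold turns out to be the constant $C(K)$ of [8], and the other two thresholds are determined exactly as well. Under these conditions no wrong row ever becomes nonzero.

Second, Theorem 9 passes the barrier $C(K)$. Let $\kappa\in[1,K]$ be the largest eigenvalue of the correlation matrix of the nonzero rows. If the rows are large enough and the regularization is suitably chosen, then $\hat\delta_{K+1}<C(\kappa)$ suffices. No larger constant does.

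We use the following notation. The columns of $\hat A$ are $\hat a_i$, and the rows of a matrix $Z$ are $z^i$. Column and row submatrices are written $\hat A_J$ and $Z^J$, and $P_J$ is the orthogonal projector onto the range of $\hat A_J$. A prime denotes transposition, $e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. Unmarked vector norms are Euclidean, and $\|\cdot\|_2$ is the spectral norm for matrices.

## 2. Problem Formulation

Throughout, we assume

$$2\le K<N,\quad \|\hat a_i\|=1,\quad \hat\delta_{K+1}\le\delta\in(0,1),\quad \|W\|_2\le\eta,\quad \lambda>0,\quad 0<\beta<2.\tag{5}$$

GBCD minimizes

$$F(Z)=\tfrac12\|\hat Y-\hat AZ\|_F^2+\lambda\sum_i\|z^i\|.$$

Let $\operatorname{soft}(v)=(1-\lambda\beta/\|v\|)_+v$, with $\operatorname{soft}(0)=0$, and put

$$g^i(Z)=\hat a_i'(\hat Y-\hat AZ),\qquad d^i(Z)=\operatorname{soft}\big(z^i+\beta g^i(Z)\big)-z^i.$$

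**Algorithm 1** (GBCD [1]). Set $X(0)=0$. For $n=1,2,\dots$, choose an index $i$ maximizing $\|d^i(X(n-1))\|$, with ties broken arbitrarily, and set $X(n)=X(n-1)+e_id^i(X(n-1))$.

We use a notion of recovery that needs no stopping rule. The initial phase, which is the one analyzed in [3], is treated in Corollary 7.

**Definition 1.** GBCD *recovers* $\Gamma$ if $X(n)$ converges to a matrix with support $\Gamma$ and $\operatorname{supp}X(n)=\Gamma$ for all large $n$.

The definition of $\operatorname{soft}$ gives $d^i=\beta(g^i-\lambda s)$, where $s$ is a subgradient of the Euclidean norm at $z^i+d^i$. Since $\|s\|\le1$,

$$\|d^i\|\ge\beta(\|g^i\|-\lambda)_+,\quad\text{with equality if }z^i=0.\tag{6}$$

Also $\|z^i+d^i\|-\|z^i\|\le\langle s,d^i\rangle$, so

$$F(Z)-F(Z+e_id^i)\ge\langle g^i-\lambda s,d^i\rangle-\tfrac12\|d^i\|^2=\frac{2-\beta}{2\beta}\|d^i\|^2.\tag{7}$$

The next lemma is of a standard type [10, 11] and does not use the RIP.

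**Lemma 2.** *If $F$ has a unique minimizer $Z_*$, then $X(n)\to Z_*$. If moreover $\|g^j(Z_*)\|<\lambda$, then $x^j(n)=0$ for all large $n$.*

*Proof.* By (7), the iterates remain in a bounded sublevel set and $\max_i\|d^i(X(n))\|\to0$. By continuity, all $d^i$ vanish at any cluster point. This is the optimality condition for $F$, so $X(n)\to Z_*$.

If $\|g^j(Z_*)\|<\lambda$, then $z_*^j=0$, and $d^j(X(n))=-x^j(n)$ for all large $n$. From then on, each iteration leaves row $j$ unchanged or sets it to zero. As this row tends to zero, it is eventually zero. □

For $0\le p\le\delta^2$, define

$$r(p)=\sqrt{\frac{p(\delta-p)}{\delta(1-\delta)}},\qquad 
\rho=\max_{0\le p\le\delta^2}r(p)=\begin{cases}\delta,&\delta\le1/2,\\ \frac12\sqrt{\delta/(1-\delta)},&\delta\ge1/2.\end{cases}$$

The maximum is attained at $p=\min\{\delta^2,\delta/2\}$, and $\rho\ge r(\delta^2)=\delta$. The number $\rho$ increases strictly with $\delta$, and

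$$\rho\sqrt\kappa=1\iff\delta=C(\kappa).\tag{8}$$

In the following lemma, $p\le\delta^2$ is the near orthogonality property [4]. The second inequality links the size of a projection to the size of its coefficients. Its proof is a test-vector argument of the kind used in [5, 8].

**Lemma 3.** *(a) Let $|J|\le K$ and $j\notin J$. Write $P_J\hat a_j=\hat A_Jc$ and $p=\|P_J\hat a_j\|^2$. Then $p\le\delta^2$ and $\|c\|\le r(p)$.*

*(b) The matrix $G=\hat A_\Gamma'\hat A_\Gamma$ satisfies*

$$(G^{-1})_{ii}\le\frac1{1-\delta^2},\qquad G^{-1}=\frac{I+\Xi}{1-\delta^2}\quad\text{with }\|\Xi\|_2\le\delta.$$

*Proof.* A Gram matrix $M$ of at most $K+1$ columns has unit diagonal and spectrum in $[1-\delta,1+\delta]$. On this interval, $(1-\delta^2)/x\le2-x$. Hence $(1-\delta^2)M^{-1}\preceq2I-M$, and the diagonal entries of $M^{-1}$ are at most $1/(1-\delta^2)$. The spectrum of $(1-\delta^2)M^{-1}$ also lies in $[1-\delta,1+\delta]$. This proves (b).

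For the columns in $J\cup\{j\}$, the Schur complement formula gives $(M^{-1})_{jj}=1/(1-p)$. Thus $p\le\delta^2$. The lower RIP inequality for the vector $(c,-p/\delta)$ reads

$$p-\frac{2p^2}{\delta}+\frac{p^2}{\delta^2}\ge(1-\delta)\Big(\|c\|^2+\frac{p^2}{\delta^2}\Big).$$

This simplifies to $(1-\delta)\|c\|^2\le p-p^2/\delta$, which proves (a). □

For $j\notin\Gamma$, let $c_j$ and $p_j$ be the quantities in Lemma 3(a) with $J=\Gamma$. If $\operatorname{supp}Z\subseteq\Gamma$, the residual equals $\hat A_\Gamma(X-Z)^\Gamma+W$. Therefore

$$Z^\Gamma=X^\Gamma+G^{-1}\hat A_\Gamma'W-G^{-1}g^\Gamma(Z),\tag{9}$$

$$g^j(Z)=c_j'g^\Gamma(Z)+\hat a_j'(I-P_\Gamma)W\qquad(j\notin\Gamma).\tag{10}$$

Such identities underlie the analyses of the Lasso in [12, 13] and of matching pursuit in [14].

Finally, let $\bar X$ minimize $F$ among matrices supported in $\Gamma$. It is unique by strong convexity, and it is characterized by

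$$g^\Gamma(\bar X)=\lambda\bar S,\qquad \|\bar s^i\|\le1,\qquad \bar s^i=\bar x^i/\|\bar x^i\|\ \text{ if }\bar x^i\ne0.\tag{11}$$

## 3. RIP Based Recovery Conditions

We first obtain an admissible noise level $\eta$ from (2). The case $\delta=1/2$ below is the bound $\varepsilon_0$ of [2, 3].

**Lemma 4.** *Let $q=\sqrt{(1-\delta)/(1+\delta)}$. If $\varepsilon<1$ and $(1+q)\varepsilon_A<q$, then*

$$\|W\|_2\le\|W\|_F\le\Big(\frac{\varepsilon_A}{q-(1+q)\varepsilon_A}+\varepsilon\Big)\frac{\|\hat Y\|_F}{1-\varepsilon}.$$

*Proof.* Since $\|A\|_2^{(K)}\le\sqrt{1+\delta}+\|E\|_2^{(K)}$, we have $\|E\|_2^{(K)}\le\xi:=\varepsilon_A\sqrt{1+\delta}/(1-\varepsilon_A)$. Hence $\|EX\|_F\le\xi\|X\|_F$ and $\|Y\|_F\ge(\sqrt{1-\delta}-\xi)\|X\|_F$. Combine these with $\|V\|_F\le\varepsilon\|Y\|_F$ and $\|\hat Y\|_F\ge(1-\varepsilon)\|Y\|_F$. □

Our thresholds are expressed through

$$T(\tau)=\frac{\eta}{\sqrt{1-\delta^2}}+\frac{1+\sqrt{K-1}\,\delta}{1-\delta^2}\,\tau,\qquad 
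\Lambda=\max_{0\le p\le\delta^2}\frac{\sqrt{1-p}}{1-\sqrt K\,r(p)},\tag{12}$$

where $\Lambda$ is defined for $\delta<C(K)$.

**Lemma 5.** *Let $\delta<C(K)$ and $\operatorname{supp}Z\subseteq\Gamma$. Put $\tau=\max_{i\in\Gamma}\|g^i(Z)\|$ and $\theta_j=\sqrt K\,r(p_j)<1$. Then*

$$\|z^i-x^i\|\le T(\tau)\qquad(i\in\Gamma),\tag{13}$$

$$\|g^j(Z)\|\le\theta_j\tau+(1-\theta_j)\Lambda\eta\qquad(j\notin\Gamma).\tag{14}$$

*If $K\ge4$, then $\Lambda=\sqrt{1-\delta^2}/(1-\sqrt K\delta)$.*

*Proof.* By Lemma 3(b), row $i$ of $G^{-1}\hat A_\Gamma'$ has norm $\sqrt{(G^{-1})_{ii}}\le1/\sqrt{1-\delta^2}$. The off-diagonal part of row $i$ of $G^{-1}$ has norm at most $\delta/(1-\delta^2)$. So the whole row has $\ell_1$ norm at most $(1+\sqrt{K-1}\,\delta)/(1-\delta^2)$, and (9) gives (13).

Next, $\|c_j\|_1\le\theta_j$ and $\|(I-P_\Gamma)\hat a_j\|=\sqrt{1-p_j}\le(1-\theta_j)\Lambda$. Thus (10) gives (14).

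For $K\ge4$, put $\Lambda_0=\sqrt{1-\delta^2}/(1-\sqrt K\delta)$. The function $\psi(p)=\sqrt{1-p}+\Lambda_0\sqrt K\,r(p)$ is concave, and $\psi(\delta^2)=\Lambda_0$. Since $1-2\delta\ge1-\sqrt K\delta>0$,

$$2\sqrt{1-\delta^2}\,\psi'(\delta^2)=\frac{\sqrt K(1+\delta)(1-2\delta)}{\delta(1-\sqrt K\delta)}-1>0.$$

Hence $\psi\le\Lambda_0$ on $[0,\delta^2]$, with equality at $\delta^2$. This means that $\Lambda=\Lambda_0$. □

**Theorem 6.** *Fix $K\ge2$, $\delta\in(0,1)$, $\beta\in(0,2)$, and $\eta,\lambda,t>0$. GBCD recovers $\Gamma$ in every instance, of any dimensions, that satisfies (5) and $t_0\ge t$ if and only if*

$$\delta<C(K),\qquad \lambda\ge\Lambda\eta,\qquad t>T(\lambda).\tag{15}$$

*Under (15), $\operatorname{supp}X(n)\subseteq\Gamma$ for every $n$. If also $\beta\le1$ and $t_1=t_0-T(\lambda)$, then $\operatorname{supp}X(n)=\Gamma$ whenever*

$$n>\frac{K(1+\delta+\lambda/t_1)}{\beta(2-\beta)(1-\delta)^2}\,\ln\frac{\|\hat Y\|_F^2}{(1-\delta)t_1^2}.\tag{16}$$

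*Proof.* Necessity is Proposition 12 below. Assume (15), and let $Z$ be an iterate supported in $\Gamma$, as $X(0)$ is. Define $\tau$ as in Lemma 5 and take $j\notin\Gamma$.

If $\tau>\lambda$, then (14) and $\Lambda\eta\le\lambda$ give $\|g^j\|<\tau$. By (6),

$$\|d^j\|<\beta(\tau-\lambda)\le\max_{i\in\Gamma}\|d^i\|,\tag{17}$$

so $j$ is not selected. If $\tau\le\lambda$, then (14) gives $\|g^j\|\le\lambda$, so $d^j=0$.

By induction, all iterates are supported in $\Gamma$, and they form a run of GBCD for the matrix $\hat A_\Gamma$. Lemma 2 gives $X(n)\to\bar X$. By (11) and (13), $\|\bar x^i\|\ge t_1>0$ for every $i\in\Gamma$. Thus GBCD recovers $\Gamma$.

It remains to prove (16). For $Z$ supported in $\Gamma$, put $H=Z-\bar X$. By (11),

$$F(Z)-F(\bar X)=\tfrac12\|\hat AH\|_F^2+\lambda\sum_{i\in\Gamma}\big(\|z^i\|-\langle z^i,\bar s^i\rangle\big).$$

The identity

$$\|z^i-\bar x^i\|^2=(\|z^i\|-\|\bar x^i\|)^2+2\|\bar x^i\|\big(\|z^i\|-\langle z^i,\bar s^i\rangle\big)$$

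shows that each summand lies between $0$ and $\|z^i-\bar x^i\|^2/(2t_1)$. Hence

$$\tfrac12(1-\delta)\|H\|_F^2\le F(Z)-F(\bar X)\le\tfrac12(1+\delta+\lambda/t_1)\|H\|_F^2.\tag{18}$$

The map $Z^\Gamma\mapsto Z^\Gamma+d^\Gamma(Z)$ fixes $\bar X^\Gamma$. Since $\operatorname{soft}$ is nonexpansive and $\beta\le1$, its Lipschitz constant is at most $\|I-\beta G\|_2\le1-\beta(1-\delta)$. Therefore

$$\sqrt K\max_{i\in\Gamma}\|d^i\|\ge\|d^\Gamma\|_F\ge\beta(1-\delta)\|H\|_F.$$

By (7) and (18), each iteration multiplies $F(Z)-F(\bar X)$ by at most

$$1-\frac{\beta(2-\beta)(1-\delta)^2}{K(1+\delta+\lambda/t_1)}.$$

The initial gap is at most $\|\hat Y\|_F^2/2$, so under (16) the gap is below $(1-\delta)t_1^2/2$. Then (18) gives $\|H\|_F<t_1$, and no row in $\Gamma$ vanishes. □

By Theorem 6, a value of $\lambda$ that works for all instances exists exactly when $\delta<C(K)$ and $t>t_*:=T(\Lambda\eta)$. For $K\ge4$,

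$$t_*=\frac{2-(\sqrt K-\sqrt{K-1})\,\delta}{\sqrt{1-\delta^2}\,(1-\sqrt K\delta)}\,\eta.\tag{19}$$

The lower bound on $\lambda$ can be dropped if the algorithm is stopped as soon as $K$ rows are nonzero.

**Corollary 7.** *Assume (5), $\delta<C(K)$, and $t_0>t_*$. Then no row outside $\Gamma$ becomes nonzero before an iterate with support $\Gamma$ has been reached. If $T(\lambda)<t_0$, such an iterate is reached in finitely many steps.*

*Proof.* Define $\tau_0>\Lambda\eta$ by $T(\tau_0)=t_0$. If $\operatorname{supp}Z\subsetneq\Gamma$, then (13), applied to a missing row, gives $\tau\ge\tau_0$. By (14), $\|g^j\|<\tau$ for $j\notin\Gamma$. So either (17) holds or $d^j=0$, which proves the first claim.

If $\lambda<\tau_0$, every step from such an iterate has length at least $\beta(\tau_0-\lambda)$. By (7) and $F\ge0$, there are only finitely many such steps. □

*Remark 8.* The proof in [3] uses $\|X(n-1)-X\|_F\ge t_0$, which is guaranteed only while a row is missing. Its counterpart here is therefore Corollary 7. Reaching the full support also requires an upper bound on $\lambda$, since all iterates vanish when $\lambda\ge\max_i\|\hat a_i'\hat Y\|$.

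The first condition in (3) implies $\delta<\min\{1/2,C(K)\}$. Then $\Lambda\le1/(1-\sqrt K\delta)$, and so

$$t_*\le\frac{2\eta}{(1-\delta^2)(1-\sqrt K\delta)}.$$

This denominator exceeds the one in (3). Thus, even with $\eta=\varepsilon_0$, the required row norm is smaller by a factor of at least $(1+\sqrt K)/2$. Measuring $W$ in the spectral norm can give a further gain.

We now use the directions of the rows. Let $S\in\mathbb R^{K\times L}$ have rows $x^i/\|x^i\|$, $i\in\Gamma$, and set

$$\kappa(X)=\|S\|_2^2\in[1,K].$$

This number equals $K$ for parallel rows and $1$ for orthogonal rows. It does not depend on the row norms.

**Theorem 9.** *Assume (5), $\kappa(X)\le\kappa$, and $\delta<C(\kappa)$, so that $\gamma:=\rho\sqrt\kappa<1$. Then GBCD recovers $\Gamma$ provided that*

$$\lambda>\frac{2\eta}{1-\gamma},\qquad t_0>\frac{2(1+\gamma)}{1-\gamma}\Big(\frac{\eta}{\sqrt{1-\delta}}+\frac{\lambda}{1-\delta^2}\Big).\tag{20}$$

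*Proof.* Put

$$\mu=\frac{\lambda}{1-\delta^2},\qquad \nu=\frac{\eta}{\sqrt{1-\delta}}+\mu,\qquad \sigma=\frac{1+\gamma}{2\rho}.$$

Then $1\le\sqrt\kappa<\sigma$ and $\delta\sigma\le\rho\sigma<1$. By (20),

$$t_0>2\nu,\qquad t_0(\sigma-\sqrt\kappa)>2\nu\sigma\ge\nu(1+\sigma).\tag{21}$$

We first show that $\|\bar S\|_2\le\sigma$. For $Q\in\mathbb R^{K\times L}$, let

$$U(Q)=X^\Gamma+G^{-1}\hat A_\Gamma'W-\mu\Xi Q.$$

Define $\Psi(Q)$ by projecting each row of $U(Q)/\mu$ onto the unit ball. Since $\|\Xi\|_2\le\delta$, the map $\Psi$ is a contraction in the Frobenius norm. By (9), (11), and Lemma 3(b),

$$U(\bar S)=\bar X^\Gamma+\mu\bar S.\tag{22}$$

Row $i$ of this matrix is $(\|\bar x^i\|+\mu)\bar s^i$. Hence $\bar S$ is the unique fixed point of $\Psi$.

Suppose $\|Q\|_2\le\sigma$ and write $U=U(Q)$. Then $\|U-X^\Gamma\|_2\le\nu$, so the rows of $U$ satisfy

$$\|u^i\|\ge\|x^i\|-\nu>\mu.\tag{23}$$

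With $D=\operatorname{diag}(\|u^i\|)$, it follows that

$$\Psi(Q)=D^{-1}\operatorname{diag}(\|x^i\|)S+D^{-1}(U-X^\Gamma).$$

Since $\|x^i\|/\|u^i\|\le t_0/(t_0-\nu)$, inequality (21) yields

$$\|\Psi(Q)\|_2\le\frac{t_0\sqrt\kappa+\nu}{t_0-\nu}\le\sigma.$$

So $\Psi$ maps the closed set $\{Q:\|Q\|_2\le\sigma\}$ into itself, and its fixed point $\bar S$ lies in this set.

By (22) and (23), every row of $\bar X^\Gamma$ is nonzero. For $j\notin\Gamma$, (10) and Lemma 3(a) give

$$\|g^j(\bar X)\|\le\lambda\rho\sigma+\eta=\tfrac12\lambda(1+\gamma)+\eta<\lambda.$$

Thus $\bar X$ minimizes $F$ globally. By strict convexity of the squared norm, all minimizers have the same residual. The strict inequality then forces them to vanish outside $\Gamma$, so $\bar X$ is the only minimizer. Lemma 2 completes the proof. □

*Remark 10.* For fixed $\kappa$, neither the RIC bound nor (20) involves $K$ or the largest row norm. The importance of $S$ for $\ell_{2,1}$ minimization is known from Eldar and Rauhut [15] and from Obozinski, Wainwright, and Jordan [16]. Combining [15, Corollary 3.3] with the usual estimate $\|c_j\|\le\delta/(1-\delta)$ gives noiseless recovery by that method for $\delta<1/(1+\sqrt\kappa)$. The constant $C(\kappa)$ is larger, and Proposition 13 shows that it is optimal for GBCD. Rank-aware methods such as [17] exploit signal diversity differently, and our optimality claims do not concern them.

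Theorem 9 does not rule out temporary wrong selections. They can be excluded from the first $K$ steps by another condition free of $K$.

**Proposition 11.** *Assume (5), $\beta=1$, and*

$$(1-\delta^2)t_0>3\delta\|\hat Y\|_2+2\eta+\lambda.\tag{24}$$

*Then the first $K$ iterations select each index of $\Gamma$ once, and $\operatorname{supp}X(K)=\Gamma$.*

*Proof.* Put $y=\|\hat Y\|_2$ and $R_k=\hat Y-\hat AX(k)$. Suppose the first $n<K$ iterations selected distinct indices of $\Gamma$. Each of them multiplied the residual on the left by a matrix $I-\vartheta\hat a_i\hat a_i'$ with $0\le\vartheta\le1$. Hence $\|R_k\|_2\le y$ for $k\le n$. We compare the possible steps at $X(n)$, using Lemma 3(a).

For $j\notin\Gamma$, we have $g^j=(P_\Gamma\hat a_j)'R_n+\hat a_j'(I-P_\Gamma)W$. Thus $\|d^j\|\le\delta y+\eta$.

For $i\in\Gamma$, write $P=P_{\Gamma\setminus\{i\}}$. If $i$ was selected at step $k$, then $d^i(X(k))=0$, because $z^i+g^i(Z)$ does not depend on $z^i$. The columns of $R_n-R_k$ lie in the range of $P$. Nonexpansiveness of $\operatorname{soft}$ therefore gives $\|d^i\|\le\|(P\hat a_i)'(R_n-R_k)\|\le2\delta y$.

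If $i$ has not been selected, then

$$g^i=(1-\|P\hat a_i\|^2)x^i+(P\hat a_i)'R_n+\hat a_i'(I-P)W.$$

By (24), $\|d^i\|\ge(1-\delta^2)t_0-\delta y-\eta-\lambda>2\delta y+\eta$. So the next iteration makes a new row of $\Gamma$ nonzero. □

For orthogonal rows of equal norm, $\|\hat Y\|_2\le\sqrt{1+\delta}\,t_0+\eta$. In that case (24) holds for every $K$ if $\delta\le1/4$ and $t_0\ge11(3\eta+\lambda)$.

## 4. The Counterexamples

All examples have $m=N=K+1$, $\Gamma=\{1,\dots,K\}$, and $E=0$. The matrix $\hat A$ is invertible, so GBCD converges to the unique minimizer of $F$ by Lemma 2.

We begin with a family of matrices that includes the example of [8] for $K\ge4$. For $p\in(0,\delta^2]$, set

$$r=r(p),\qquad h=\frac{\delta(1-\delta)}{\delta-p}\in(1-\delta,1].$$

Then $hr^2=p$ and $(hr)^2=\delta(h-1+\delta)$. Take a unit vector $u\in\mathbb R^K$ and a symmetric matrix $\Theta$ with zero diagonal and $\Theta u=u$. Suppose that $G=I-(1-h)\Theta$ has spectrum in $[1-\delta,1+\delta]$. This is always true for

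$$u=\frac{\mathbf 1}{\sqrt K},\qquad \Theta=\frac{\mathbf 1\mathbf 1'-I}{K-1}.\tag{25}$$

Define

$$M=\begin{pmatrix}G&hr\,u\\ hr\,u'&1\end{pmatrix},\qquad \hat A=M^{1/2}.\tag{26}$$

On the span of $(u,0)$ and $e_{K+1}$, the eigenvalues of $M$ are $1-\delta$ and $h+\delta$. Its other eigenvalues are eigenvalues of $G$. Hence $\hat A$ has unit-norm columns, and

$$\hat\delta_{K+1}=\delta,\qquad c_{K+1}=ru,\qquad p_{K+1}=p.$$

**Proposition 12.** *If (15) fails, there is an instance with $L=1$ that satisfies (5) and $t_0\ge t$, and in which GBCD does not recover $\Gamma$.*

*Proof.* *Case 1: $\delta\ge C(K)$, or $\delta<C(K)$ and $\lambda<\Lambda\eta$.* By (8) in the first situation, and by (12) and continuity in the second, some $p\in(0,\delta^2]$ satisfies

$$\lambda\sqrt K\,r(p)+\eta\sqrt{1-p}>\lambda.\tag{27}$$

Use (25) and (26) with

$$X^\Gamma=\alpha\mathbf 1,\qquad W=\frac{\eta\,(I-P_\Gamma)\hat a_{K+1}}{\sqrt{1-p}},\tag{28}$$

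where $\alpha>\max\{t,\lambda/h\}$. Then $\|W\|_2=\eta$, and (11) holds for $\bar X^\Gamma=(\alpha-\lambda/h)\mathbf 1$ and $\bar S=\mathbf 1$. By (10) and (27), $g^{K+1}(\bar X)>\lambda$. So $\bar X$ is not the global minimizer, and the limit of GBCD has a nonzero row outside $\Gamma$.

*Case 2: $t\le T(\lambda)$.* Let $v=\mathbf 1/\sqrt{K-1}\in\mathbb R^{K-1}$, and take

$$G=\begin{pmatrix}1&-\delta v'\\-\delta v&I\end{pmatrix},\qquad \hat A=\begin{pmatrix}G^{1/2}&0\\0&1\end{pmatrix},\qquad W=-\eta\sqrt{1-\delta^2}\,\hat A_\Gamma G^{-1}e_1.$$

The columns have unit norm and $\hat\delta_{K+1}=\delta$. Since $G^{-1}e_1=(1,\delta v')'/(1-\delta^2)$, we have $\|W\|_2=\eta$. For $b>0$, let $Z$ be supported in $\Gamma$ with $Z^\Gamma=(0,b,\dots,b)'$, and define

$$X^\Gamma=Z^\Gamma+\lambda G^{-1}\mathbf 1+\eta\sqrt{1-\delta^2}\,G^{-1}e_1.$$

The first entry of $X$ is $T(\lambda)$, so $t_0=T(\lambda)\ge t$ for large $b$. Moreover, $g^\Gamma(Z)=\lambda\mathbf 1$ and $g^{K+1}(Z)=0$. Thus $Z$ is the minimizer of $F$, and its support omits the index $1$. □

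**Proposition 13.** *Let $K\ge2$, $1\le\kappa\le K$, $C(\kappa)<\delta<1$, and $\lambda>0$. There are a signal $X$ with $\kappa(X)=\kappa$ and a matrix $\hat A$ with unit-norm columns and $\hat\delta_{K+1}\le\delta$ such that GBCD does not recover $\Gamma$ from the noiseless data $\hat A(\alpha X)$ for any sufficiently large $\alpha$. If $\kappa>8/5$, the nonzero rows of $X$ may be prescribed arbitrarily, subject to $\kappa(X)=\kappa$.*

*Proof.* We use (26) with $p=\min\{\delta^2,\delta/2\}$, so that $r=\rho$ and $1-h=(2\delta-1)_+$.

For the first claim, take (25), $L=K$, and $X^\Gamma=S=(I+(\kappa-1)\Theta)^{1/2}$. The rows have unit norm, $\|S\|_2^2=\kappa$, and $SS'u=\kappa u$.

For the second claim, note that $\kappa>8/5$ implies $(3-\kappa)C(\kappa)<1$. Decreasing $\delta$ if necessary, we may assume $(3-\kappa)\delta\le1$ while still $\delta>C(\kappa)$. Let $u$ be a leading unit eigenvector of $SS'$, and put $\Theta=(SS'-I)/(\kappa-1)$. This matrix has zero diagonal, fixes $u$, and has spectrum in $[-1/(\kappa-1),1]$. Since $1-h\le(\kappa-1)\delta$, the spectrum of $G$ lies in $[1-\delta,1+\delta]$, as required.

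In both cases, (9) gives $\bar X^\Gamma=\alpha X^\Gamma-\lambda G^{-1}\bar S$ for the signal $\alpha X$. The last term is bounded, so $\bar S\to S$ as $\alpha\to\infty$. By (10) and (8),

$$\|g^{K+1}(\bar X)\|=\lambda\rho\|u'\bar S\|\longrightarrow\lambda\rho\sqrt\kappa>\lambda.$$

For large $\alpha$, the minimizer of $F$ is therefore not supported in $\Gamma$. □

*Remark 14.* The counterexample in [3] has RIC below $1/\sqrt{K+1}$. It does not conflict with Theorem 6, because its columns have norms $\sqrt{1-\delta^2}$ and $\sqrt{1+\delta^2}$.

Example (28) also limits what Corollary 7 could claim. At the first iteration,

$$g^i(0)=h\alpha\quad(i\in\Gamma),\qquad g^{K+1}(0)=\sqrt K\,r\,h\alpha+\eta\sqrt{1-p}.$$

If $\delta\ge C(K)$ and $r=\rho$, the first selection is wrong for all large $\alpha$. So the RIC bound in the corollary is optimal. If $K\ge4$, $\delta<C(K)$, and $p=\delta^2$, the first selection is wrong whenever $\lambda<\alpha<\Lambda\eta$. So the row threshold $t_*$ in the corollary is within a factor $2/(1-\delta^2)$ of the best possible. We claim exactness of $t_*$ only for recovery in the sense of Definition 1.

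## 5. Numerical Comparison

The entries below are evaluations of the formulas above, not simulations. Table 1 compares the RIC bounds, and Table 2 compares the required row norms with $\eta=\varepsilon_0$.

**Table 1.** Upper bounds on the RIC of order $K+1$.

| $K$ | GBCD [3] | OMP [5, 6] | Theorem 6 | Theorem 9, $\kappa=2$ | Theorem 9, $\kappa=1$ |
|---|---|---|---|---|---|
| 2 | 0.500 | 0.577 | 0.667 | 0.667 | 0.800 |
| 5 | 0.358 | 0.408 | 0.447 | 0.667 | 0.800 |
| 25 | 0.181 | 0.196 | 0.200 | 0.667 | 0.800 |
| 100 | 0.0951 | 0.0995 | 0.100 | 0.667 | 0.800 |

**Table 2.** Thresholds for $t_0/\eta$.

| $K$ | $\delta$ | Condition (3) | Exact value (19) |
|---|---|---|---|
| 5 | 0.30 | 24.3 | 6.14 |
| 5 | 0.40 | not applicable | 19.7 |
| 25 | 0.15 | 38.3 | 8.03 |
| 100 | 0.05 | 23.8 | 4.00 |
| 100 | 0.09 | 215 | 20.0 |

## 6. Conclusion

For unit-norm columns, $K\ge2$, and total noise bounded in spectral norm, the three inequalities (15) characterize worst-case support recovery by GBCD in the sense of Definition 1. For sufficiently large rows and suitable regularization, the sharp RIC threshold is $C(\kappa)$, which depends on the correlation of the rows and not on their number. The exact row threshold for early stopping and the best constants in (20) are not determined here.

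## References

[1] X. Wei, Y. Yuan, and Q. Ling, "DOA estimation using a greedy block coordinate descent algorithm," *IEEE Transactions on Signal Processing*, vol. 60, no. 12, pp. 6382–6394, 2012.

[2] H. Li, Y. Fu, R. Hu, and R. Rong, "Perturbation analysis of greedy block coordinate descent under RIP," *IEEE Signal Processing Letters*, vol. 21, no. 5, pp. 518–522, 2014.

[3] H. Li, "Support recovery of greedy block coordinate descent using the near orthogonality property," *Mathematical Problems in Engineering*, vol. 2017, Article ID 4903791, 2017.

[4] L.-H. Chang and J.-Y. Wu, "An improved RIP-based performance guarantee for sparse signal recovery via orthogonal matching pursuit," *IEEE Transactions on Information Theory*, vol. 60, no. 9, pp. 5702–5715, 2014.

[5] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708, 2015.

[6] J. Wen, Z. Zhou, J. Wang, X. Tang, and Q. Mo, "A sharp condition for exact support recovery with orthogonal matching pursuit," *IEEE Transactions on Signal Processing*, vol. 65, 2017.

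[7] C. Liu, F. Zhang, W. Qiu, C. Li, and Z. Leng, "A perturbation analysis based on group sparse representation with orthogonal matching pursuit," *Journal of Inverse and Ill-Posed Problems*, doi:10.1515/jiip-2019-0043, 2020.

[8] J. Kim, J. Wang, and B. Shim, "On the fundamental recovery limit of orthogonal least squares," arXiv:1910.10976, 2019.

[9] R. Y. Zhang, "Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO," arXiv:2608.29018, 2026.

[10] P. Tseng and S. Yun, "A coordinate gradient descent method for nonsmooth separable minimization," *Mathematical Programming*, vol. 117, pp. 387–423, 2009.

[11] J. Nutini, I. Laradji, and M. Schmidt, "Let's make block coordinate descent converge faster: faster greedy rules, message-passing, active-set complexity, and superlinear convergence," arXiv:1712.08859, 2017.

[12] J. A. Tropp, "Just relax: convex programming methods for identifying sparse signals in noise," *IEEE Transactions on Information Theory*, vol. 52, no. 3, pp. 1030–1051, 2006.

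[13] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy recovery of sparsity," arXiv:math/0605740, 2006.

[14] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," *IEEE Transactions on Information Theory*, vol. 52, no. 1, pp. 255–261, 2006.

[15] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Transactions on Information Theory*, vol. 56, no. 1, pp. 505–519, 2010.

[16] G. Obozinski, M. J. Wainwright, and M. I. Jordan, "Support union recovery in high-dimensional multivariate regression," *Annals of Statistics*, vol. 39, no. 1, pp. 1–47, 2011.

[17] J. Kim, J. Wang, L. T. Nguyen, and B. Shim, "Joint sparse recovery using signal space matching pursuit," arXiv:1912.12804.
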